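# The price of unknown marginals in multivariate mixtures

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how much information about the mixing proportions is lost when the marginal distributions in a mixture of $p$ subpopulations, each with $k\ge3$ independent coordinates, are left unspecified. We treat location mixtures with bounded centres, comparable proportions and supersmooth errors, such as normal or Student errors, holding $k$ fixed. There the loss is one coordinate. Provided every two centres are at least polynomially separated in three coordinates, the nonparametric efficiency bound is polynomially equivalent, up to powers of $p$, to the bound for known components with the most useful coordinate deleted. For normal errors and random centres, the logarithm of the bound rises from order $p^{1/k}\log p$ in the parametric model to order $p^{1/(k-1)}\log p$. The lower bounds hold for every configuration of centres, and also apply to the sample size needed for informative confidence sets. An example with a specially constructed error density shows that the exponent $1/(k-1)$ is sharp in that sense too. Under independence in blocks, the largest block is lost.

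*Some key words:* Confidence set; Deconvolution; Efficiency bound; Independent marginals; Latent class; Location mixture.

## 1. INTRODUCTION

Suppose $k$-variate data come from a mixture of $p$ subpopulations, within each of which the coordinates are independent. The mixing proportions can be estimated either by fitting a parametric family to the marginals or by relying on independence alone. Hall et al. (2005) developed the second approach. Their inversion method needs $k$ to be of order $\log p$ and yields root-$n$ consistent estimators. In their simulations, where $p=2$, $k=3$ and the subpopulations differed by a shift, the nonparametric estimator of the proportion did about as well as a correctly specified normal fit.

In this paper we determine how far that agreement can extend to larger $p$. Since both approaches converge at rate $n^{-1/2}$, the question concerns the asymptotic variance, and the sample size at which inference first becomes possible.

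We show first that, whenever the marginals of some coordinate overlap, the nonparametric problem is at least as ill-conditioned as the problem in which the components are known but that coordinate is unobserved. The argument is a short perturbation.

The converse is less obvious. All $k$ sets of marginals are unknown, and one might expect their costs to accumulate. For location mixtures with supersmooth errors they do not. If every two centres are separated in three coordinates, we can multiply together solutions of the $k$ problems with one coordinate deleted, and obtain an influence function that is insensitive to all the marginals at once.

For example, take $k=3$, normal errors, proportions of order $1/p$, and centres drawn at random from the unit cube. With probability tending to one, the smallest asymptotic variance is $\exp\{\Theta(p^{1/3}\log p)\}$ in the normal location model and $\exp\{\Theta(p^{1/2}\log p)\}$ in the nonparametric model, where $\Theta$ denotes exact order. A sample of the first size gives short parametric confidence sets. Short nonparametric confidence sets require a sample of at least the second size, wherever the centres lie. We do not prove that the second size suffices for normal errors. We prove the corresponding statement for one specially constructed family, in § 4.

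Among earlier contributions, Hall & Zhou (2003) showed that three coordinates are needed when $p=2$. Allman et al. (2009) proved that three suffice for every $p$ if the marginals are linearly independent. Under such conditions, Anandkumar et al. (2012) and Bonhomme et al. (2016) gave spectral estimators, and Gassiat et al. (2018) studied efficient estimation of the proportions for fixed $p$. Guarantees for spectral estimators involve the conditioning of individual marginal mixtures, which in our example is at least $\exp(cp\log p)$, far above the efficiency bound found here. Gordon et al. (2024) gave nearly matching worst-case bounds for discrete data.

The closest precedent for our lower bounds is Anderson et al. (2014), who used approximation theory to show that normal mixtures with generic centres in fixed dimension can be exponentially close. Their obstruction lies within the parametric model and has exponent $1/k$. What we add is the larger nonparametric exponent, the proof that it is exact, and a comparison that holds configuration by configuration.

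## 2. LOWER BOUNDS FOR GENERAL MARGINALS

### 2·1. *Measures of difficulty*

Partition $\{1,\ldots,k\}$ into known blocks $B_1,\ldots,B_b$, where $b\ge3$, and let $s$ be the size of the largest. Independent coordinates correspond to $s=1$. The nonparametric model $\mathcal M$ consists of all mixtures

$$\Phi=\pi_1F_1+\cdots+\pi_pF_p \tag{2·1}$$

in which the blocks are independent under each $F_j$. Write $F_{jS}$ for the marginal of $F_j$ on a set $S$ of coordinates, and $E_j$ for expectation under $F_j$. We assume throughout that the true proportions satisfy $A^{-1}\le p\pi_j\le A$ for a constant $A$.

Differentiating (2·1) with respect to the proportions and the block marginals shows that, up to an additive constant, the influence functions for $\pi_j$ are the $\psi\in L_2(\Phi)$ satisfying

$$E_{j'}(\psi\mid X_{B_\ell})=I(j'=j)\qquad(1\le j'\le p,\ 1\le\ell\le b). \tag{2·2}$$

Let $V_j$ be the infimum of $\operatorname{var}_\Phi\psi$ over these functions, with $V_j=\infty$ if there are none. This is the efficiency bound for regular estimators of $\pi_j$ (van der Vaart, 1998, Ch. 25). Put $V=\sum_jV_j$.

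Our second measure is not asymptotic. Let $\pi^\uparrow$ be the vector of proportions in increasing order. Define $n_\varepsilon$ to be the least sample size for which some confidence set for $\pi^\uparrow$ has both of the following properties: its coverage is at least $0{\cdot}9$ throughout $\mathcal M$; and, at the true $\Phi$, its $\ell_1$-diameter is at most $\varepsilon$ with probability at least $0{\cdot}9$.

We compare these quantities with the condition number

$$\kappa(S)=\sup\Big\{|w|_1\Big/\Big\|\sum_jw_jF_{jS}\Big\|:\ w\ne0,\ \sum_jw_j=0\Big\},$$

where $\|\cdot\|$ is the total variation norm, equal to the $L_1$ norm for densities. Note that $\kappa(S)\ge1$.

This number describes the problem in which the components are known and only $X_S$ is observed. The analogue of $V$ in that problem lies between $\kappa(S)/(Ap^2)$ and $p\kappa(S)^2$. The lower bound is a special case of Theorem 1 below. For the upper bound, the Hahn–Banach theorem gives a function of $X_S$, bounded by $\kappa(S)$, whose mean is $\pi_j$ plus a known constant. Put

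$$\kappa_*=\max_{1\le\ell\le b}\kappa(B_\ell^c).$$

### 2·2. *Deleting a block*

Suppose that, for a block $B$, there are a distribution $H$ and a constant $\gamma>0$ such that

$$F_{jB}\ge\gamma H\qquad(1\le j\le p) \tag{2·3}$$

as measures. Take $w\in[-1,1]^p$ with $\sum w_j=0$, and let $|t|\le\gamma/(2Ap)$. Replacing $\pi_jF_{jB}$ by $\pi_jF_{jB}+tw_jH$ gives a member $\Phi_t$ of $\mathcal M$ with proportions $\pi+tw$, and

$$\Phi_t-\Phi=t\,H\otimes\sum_jw_jF_{jB^c}. \tag{2·4}$$

The norm of (2·4) does not involve the block $B$. This leads to our first result. All proofs are in the Appendix.

THEOREM 1. *Assume* (2·3), *and let $d=k-|B|$.*

(a) *We have $V\ge\gamma\,\kappa(B^c)/(Ap^2)$.*

(b) *Suppose also that the coordinates outside $B$ are independent under each $F_j$. For each $i\notin B$, let $F_{1i},\ldots,F_{pi}$ lie within distance $\eta\le1/k$ of an $m$-dimensional space of signed measures, where $m^d+1\le p/2$. Then $\kappa(B^c)\ge1/(2k\eta)$, and $n_\varepsilon\ge1/(k\eta)$ for all $\varepsilon<\gamma^2/(24A^3)$.*

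*With $B$ empty and $\gamma=1$, both parts hold even if the components are known.*

There is no converse for arbitrary marginals. Take binary coordinates, $s=1$, and $p=2^{k-1}$ components in general position, so that $\kappa_*<\infty$. The mean of $\psi$ under a product distribution is a multilinear function of the $k$ success probabilities. By (2·2), each of its partial derivatives vanishes at $2^{k-1}$ general points, and hence identically. The mean is therefore constant, and $V=\infty$.

## 3. LOCATION MIXTURES

### 3·1. *Only one block is lost*

From now on, $F_j$ is the distribution of $\mu_j+\xi$, where $\mu_j\in[0,1]^k$ and $\xi$ has independent coordinates with density $g$. This describes the true distribution only; $V$ and $n_\varepsilon$ still refer to $\mathcal M$. We impose a supersmoothness condition of the kind used in deconvolution (Fan, 1991).

*Assumption* 1. The density $g$ is continuous and positive, and its characteristic function $\hat g$ is locally absolutely continuous. For some $\beta\ge1$ and $c_1,c_2>0$, almost everywhere,

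$$|\hat g(\omega)|\ge c_1^{-1}e^{-c_1|\omega|^\beta},\qquad |\hat g(\omega)|+|\hat g'(\omega)|\le c_1e^{-c_2|\omega|^\beta}.$$

The normal density has $\beta=2$. The logistic density, and Student densities with at least one degree of freedom, have $\beta=1$. Under Assumption 1, (2·3) holds for every block, with

$$\gamma=\Big\{\int\inf_{0\le u\le1}g(x-u)\,dx\Big\}^s>0 .$$

For $j\ne j'$, take the third largest of the $b$ distances $|\mu_{jB_\ell}-\mu_{j'B_\ell}|_\infty$, and let $\delta$ be its minimum over all pairs. Thus $\delta>0$ means that every two subpopulations differ in three blocks, the requirement familiar from the case $p=2$. Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $k$, $g$ and $A$, but not on $p$ or the centres.

THEOREM 2. *Under Assumption* 1, *for every configuration of centres with $\delta>0$,*

$$c\,\kappa_*/p^2\ \le\ V\ \le\ p\,(2\kappa_*/\delta)^C .$$

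Hence, if $1/\delta$ is at most a power of $p$, then $\log(pV)$ and $\log\kappa_*$ agree up to constant factors and additive terms of order $\log p$.

To explain the construction, call the set of points that differ from $\mu_j$ in at most one block the *cross* of $\mu_j$. For a trigonometric sum $\psi$, condition (2·2) says that $h(\mu)=E\psi(\mu+\xi)$ equals 1 on the cross of $\mu_j$ and 0 on all the other crosses. A function that ignores block $\ell$ and vanishes at a centre also vanishes along the whole $\ell$th arm of its cross. We build one such function for each $\ell$, arrange for it to equal 1 on the cross of $\mu_j$, multiply the $b$ functions and deconvolve.

The upper bound can be realised by an estimator. The mean of our $\psi$ under a member of $\mathcal M$ is a polynomial $P(\theta)$, where $\theta$ comprises the proportions and finitely many trigonometric moments of the block marginals. By (2·2), $P(\theta)-\pi_j$ has zero derivative at the truth. If $\tilde\theta$ is root-$n$ consistent, then

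$$\hat\pi_j=\tilde\pi_j+\frac1n\sum_{r=1}^n\psi(X_r)-P(\tilde\theta)$$

has asymptotic variance $n^{-1}\operatorname{var}\psi$ at $\Phi$. It remains root-$n$ consistent wherever $\tilde\theta$ is. Here $\psi$ is tailored to $\Phi$, and we do not address its empirical choice.

### 3·2. *Dependence on the number of subpopulations*

For comparison, consider the location model in which $g$ is known while the centres, in $[0,1]^k$, and the proportions are unknown. Let $n_\varepsilon^{\rm loc}$ and $V^{\rm loc}$ be the analogues of $n_\varepsilon$ and $V$. In defining $V^{\rm loc}$, condition (2·2) is replaced by $h(\mu_{j'})=I(j'=j)$ and $\nabla h(\mu_{j'})=0$ for all $j'$. Put

$$\rho(m)=m\quad(\beta=1),\qquad \rho(m)=m\log m\quad(\beta>1).$$

THEOREM 3. *Suppose Assumption* 1 *holds, and fix $0<\varepsilon<\gamma^2/(24A^3)$.*

(a) *For all sufficiently large $p$ and every configuration of centres,*

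$$\log\min(V,n_\varepsilon)\ge c\rho(p^{1/(k-s)}),\qquad \log\min(V^{\rm loc},n^{\rm loc}_\varepsilon)\ge c\rho(p^{1/k}).$$

(b) *Let the centres be drawn independently from a fixed bounded density on $[0,1]^k$. With probability tending to one as $p\to\infty$,*

$$\log V\le C\rho(p^{1/(k-s)}),\qquad \log\max(V^{\rm loc},n^{\rm loc}_\varepsilon)\le C\rho(p^{1/k}),$$

*where $C$ may depend also on the bound for that density.*

For random centres, therefore, $V$ exceeds every fixed power of $V^{\rm loc}$, and $n_\varepsilon$ exceeds every fixed power of $n_\varepsilon^{\rm loc}$. The partition affects the order of $\log V$ only through its largest block. With $k=6$, for instance, allowing dependence within one pair of coordinates changes the exponent from $1/5$ to $1/4$, and allowing it within three disjoint pairs leaves the exponent at $1/4$.

The lower bound does not rely on rough alternatives. For standard normal errors we may take $H$ in (2·3) to be normal with variance $\frac12$ in each coordinate, at the cost of reducing $\gamma$. The perturbed marginals are then linear combinations of two normal densities.

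## 4. AN EXAMPLE ATTAINING THE FINITE-SAMPLE BOUND

Theorem 3(b) gives no upper bound for $n_\varepsilon$. Such a bound must exclude distant representations of nearly the same distribution, and we have not done this for normal or Student errors. The next result shows that the lower bound for $n_\varepsilon$ nevertheless cannot be improved under the hypotheses of Theorem 3(a).

THEOREM 4. *Let $s=1$ and $k\ge3$. There is a density $g$, satisfying Assumption* 1 *with $\beta=1$, that has the following property. Let $m$ be a power of* 2 *and $p=m^{k-1}$. Take equal proportions and the centres*

$$z/m,\qquad z\in\{0,\ldots,m-1\}^k,\quad z_1+\cdots+z_k\equiv0\pmod m. \tag{4·1}$$

*Then, for each fixed $\varepsilon>0$ and all large $m$, $\log n_\varepsilon\le Cp^{1/(k-1)}$.*

The density has narrow, exponentially light bumps far out in its tail. An observation with $k-1$ coordinates near the peaks of suitable bumps almost reveals its subpopulation. Codes of minimum distance two, such as (4·1), were used by Montúfar (2013) to obtain discrete distributions requiring $m^{k-1}$ product components. Our proof uses a quantitative form of that idea.

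## APPENDIX

### *Technical details*

*Proof of Theorem* 1. For (a), choose $w$ attaining $\kappa(B^c)$, with $|w|_1=1$. Let $q$ be the density of $H\otimes\sum w_jF_{jB^c}$ with respect to $\Phi$. By (2·3), $|q|\le Ap/\gamma$. Also $Eq=0$ and $E|q|=1/\kappa(B^c)$, so that $Eq^2\le Ap/\{\gamma\kappa(B^c)\}$.

If $\psi$ satisfies (2·2), then $E(\psi q)=w_j$, and hence $w_j^2\le \operatorname{var}(\psi)\,Eq^2$. Sum over $j$ and use $\sum w_j^2\ge1/p$. If $\kappa(B^c)=\infty$, then $q=0$, so (2·2) has no solution when $w_j\ne0$, and $V=\infty$.

For (b), replace each $F_{ji}$, $i\notin B$, by its approximant. The resulting products $\tilde F_j$ lie in a space of dimension $m^d$, and

$$\|F_{jB^c}-\tilde F_j\|\le(1+\eta)^d-1\le2k\eta .$$

Let $w$ be an extreme point of the polytope

$$\Big\{w\in[-1,1]^p:\ \sum w_j=0,\ \sum w_j\tilde F_j=0\Big\}.$$

There are at most $p/2$ equations, so at least $p/2$ entries of $w$ equal $\pm1$. Moreover $\|\sum w_jF_{jB^c}\|\le2k\eta|w|_1$, which gives the bound on $\kappa(B^c)$.

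Take $t=\pm\gamma/(2Ap)$ in (2·4), so that $\|\Phi_t-\Phi\|\le k\eta$. For one of the two signs, $\pi'=\pi+tw$ satisfies

$$\frac{\gamma^2}{8A^2p}\le t^2|w|_2^2\le|\pi'|_2^2-|\pi|_2^2\le\frac{3A}{p}\,|\pi'^\uparrow-\pi^\uparrow|_1 .$$

Thus $|\pi'^\uparrow-\pi^\uparrow|_1>\varepsilon$. A confidence set of the required kind contains $\pi'^\uparrow$ with probability at least $0{\cdot}9$ under $\Phi_t$, and at most $0{\cdot}2$ under $\Phi$. Therefore $n\|\Phi_t-\Phi\|/2\ge0{\cdot}7$, and $n\ge1/(k\eta)$.

When $B$ is empty, only the proportions are perturbed, and (a) uses only the equations $E_{j'}\psi=I(j'=j)$. □

*Trigonometric sums.* Let $\mathcal T(\Omega,N)$ be the class of finite sums $\sum a_v\cos(\omega_v\cdot x+\phi_v)$ with $|\omega_v|_\infty\le\Omega$ and $\sum|a_v|\le N$. The product of members of $\mathcal T(\Omega,N)$ and $\mathcal T(\Omega',N')$ belongs to $\mathcal T(\Omega+\Omega',NN')$.

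For a signed measure $\nu$ with Fourier transform $\hat\nu$, put $[\nu]_\Omega=\sup_{|\omega|_\infty\le\Omega}|\hat\nu(\omega)|$. Then

$$\sup_{h\in\mathcal T(\Omega,N)}\int h\,d\nu=N[\nu]_\Omega. \tag{A·1}$$

For a vector $\omega$ we write $\hat g(\omega)=\prod_i\hat g(\omega_i)$. Given a set $S$ of coordinates, $\nu_w$ denotes the measure with masses $w_j$ at the points $\mu_{jS}$.

*Proof of Theorem* 2. The lower bound is Theorem 1(a). For the upper bound, assume $\kappa_*<\infty$.

We first establish an interpolation property. Let $S=B_\ell^c$ and $d=|S|$. Take any real $w$ with $|w|_1=1$, and let $f_w$ be the density of $\sum w_jF_{jS}$. We have $|\sum w_j|\le\|f_w\|_1$. Subtracting $\sum w_j$ from one entry of $w$ and applying the definition of $\kappa(S)$ therefore gives $\|f_w\|_1\ge1/(3\kappa_*)$.

Since $\hat g$ is Lipschitz, the truncation inequality for characteristic functions gives $\operatorname{pr}(|\xi_1|>L)\le C/L$. With $L=C\kappa_*$, the integral of $|f_w|$ over $[-L,L]^d$ is thus at least $1/(6\kappa_*)$. The Cauchy–Schwarz inequality and Plancherel's identity yield

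$$(2L)^{-d}(6\kappa_*)^{-2}\le\|f_w\|_2^2\le C[\nu_w]_\Omega^2+Ce^{-c\Omega^\beta}.$$

Choose $\Omega\ge1$ with $\Omega^\beta$ a large multiple of $\log(2\kappa_*)$. Then $|w|_1\le N[\nu_w]_\Omega$ for all $w$, where $N=(2\kappa_*)^C$.

The vectors $\{h(\mu_{jS})\}_j$, for $h\in\mathcal T(\Omega,N)$, form a compact convex set. By (A·1), its support function dominates that of $[-1,1]^p$. Hence arbitrary values in $[-1,1]$ can be interpolated at the centres by a member of $\mathcal T(\Omega,N)$ that ignores block $\ell$.

We now construct an influence function for $\pi_1$; the other proportions are treated identically. Put

$$e_a(x)=\sum_{i\in B_a}\{1-\cos(x_i-\mu_{1i})\},\qquad r_\ell=\sum_{a<a';\ a,a'\ne\ell}e_ae_{a'}.$$

The function $r_\ell$ belongs to $\mathcal T(1,C)$, ignores block $\ell$, and vanishes on the cross of $\mu_1$. Every other centre differs from $\mu_1$ by at least $\delta$ in two blocks other than $B_\ell$. Since $1-\cos t\ge t^2/3$ for $|t|\le1$, we obtain $r_\ell(\mu_j)\ge\delta^4/9$ for $j\ne1$.

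Choose $u_\ell\in\mathcal T(\Omega,9N/\delta^4)$, ignoring block $\ell$, such that $u_\ell(\mu_j)=1/r_\ell(\mu_j)$ for $j\ne1$. Define

$$h=\prod_{\ell=1}^b(1-r_\ell u_\ell).$$

On the cross of $\mu_1$, every factor equals 1. If $j\ne1$ and $x$ differs from $\mu_j$ only in block $\ell$, the $\ell$th factor vanishes at $x$. So $h$ vanishes on all the other crosses. Also $h\in\mathcal T\{b(\Omega+1),(CN/\delta^4)^b\}$.

Write $h=\sum a_v\cos(\omega_v\cdot x+\phi_v)$, and put

$$\psi(x)=\operatorname{Re}\sum_va_v\,e^{\mathrm i(\omega_v\cdot x+\phi_v)}/\hat g(\omega_v).$$

Then $E\psi(\mu+\xi)=h(\mu)$. The function $E_j(\psi\mid X_{B_\ell})$ is a trigonometric sum. Averaging it over the errors in block $\ell$ gives $h$ along an arm of the cross of $\mu_j$, which is the constant $I(j=1)$. This averaging multiplies each Fourier coefficient by a nonzero number and preserves constants. Hence $E_j(\psi\mid X_{B_\ell})=I(j=1)$, which is (2·2). Finally,

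$$\sup|\psi|\le(CN/\delta^4)^b\,e^{C\Omega^\beta}\le(2\kappa_*/\delta)^C .\qquad\square$$

*Proof of Theorem* 3(a). Use the inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ with $\hat f(\omega)=e^{\mathrm i\omega z}\hat g(\omega)$. It shows that $z\mapsto g(\cdot-z)$ extends holomorphically, as an $L_1$-valued function, to a strip about the real axis. If $\beta>1$, the extension is entire, with norm at most $C\exp\{C|z|^{\beta/(\beta-1)}\}$.

If a holomorphic function is bounded by $M$ inside the Bernstein ellipse of parameter $R$ about $[0,1]$, its $r$th Chebyshev coefficient is at most $2MR^{-r}$ (Trefethen, 2013, Ch. 8). Applying linear functionals extends this to $L_1$-valued functions. Take a fixed $R>1$ if $\beta=1$, and $R=2m^{(\beta-1)/\beta}$ otherwise. All the densities $g(\cdot-u)$, $0\le u\le1$, then lie within $\eta=Ce^{-c\rho(m)}$ of the span of the first $m$ coefficients.

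Apply Theorem 1 with $m=\lfloor(p/2-1)^{1/d}\rfloor$. Take $B$ to be a largest block for $V$ and $n_\varepsilon$, and take $B$ empty for $V^{\rm loc}$ and $n_\varepsilon^{\rm loc}$. □

Part (b) requires two lemmas. Distances are in the maximum norm. The first lemma splits a random set into separated subsets, to which we apply kernel interpolation of the kind used by Candès & Fernandez-Granda (2014).

LEMMA A1. *In the setting of Theorem* 3(b), *let $S$ contain $d\ge1$ coordinates and put $m=p^{1/d}$. With probability tending to one, for every $x\in[0,1]^S$ and $0<\tau\le\frac12$ there is an $h\in\mathcal T(Cm,\tau^{-C\log p})$ such that $h(x)=1$, and $h(\mu_{jS})=0$ whenever $|\mu_{jS}-x|\ge\tau$.*

*Proof.* Let $M$ bound the density of the centres. The points $\mu_{jS}$ can be coupled with a Poisson process of intensity $2Mp$ on $[0,1]^d$ so that, with probability tending to one, they are a subset of it. We work with that process.

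Consider dyadic cubes of side $2^{-r}$, $0\le r\le R$, where $m\le2^R<2m$. Each smallest cube receives the points that lie in it. Each cube keeps up to $a$ of the points it receives and passes the rest to its parent. Here

$$a=\lceil\log K\rceil,\qquad K=\max\big[2^{2^d},\exp\{2M(e-1)\}\big].$$

If the number $Z$ received by a cube satisfies $Ee^Z\le K$, then $Ee^{(Z-a)_+}\le1+Ke^{-a}\le2$. The numbers passed on by sibling cubes are independent, so $Ee^Z\le K$ holds at every level by induction. With probability at least $1-2/p$, the unit cube therefore passes on at most $\log p$ points.

Classify the points kept at level $r$ by their rank within their cube and by the parities of the cube's coordinates. This gives at most $a2^d$ classes, each $2^{-r}$-separated. Let each point passed on by the unit cube form its own class, at level 0. There are $O(\log p)$ classes in all.

A $\sigma$-separated class has at most one point at distance less than $\sigma/2$ from $x$. Set this point aside. The remaining points, together with $x$, form a $\sigma/2$-separated set $\{y_v\}$. Let

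$$D(y)=\prod_{i\in S}\Big\{\frac1{2J+1}\sum_{|u|\le J}\cos(uy_i)\Big\}^{d+1}.$$

Then $D(0)=1$, and $|D(y)|\le\{2/(J|y|)\}^{d+1}$ for $|y|\le1$. A packing argument bounds the absolute off-diagonal row sums of the symmetric matrix $\{D(y_v-y_{v'})\}$ by $C(J\sigma)^{-d-1}$. This is at most $\frac12$ for $J=\lceil C/\sigma\rceil$. The inverse matrix then has $\ell_1$ operator norm at most 2. Hence some member of $\mathcal T(C/\sigma,2)$ equals 1 at $x$ and vanishes at the other $y_v$.

For each point $y$ that was set aside and has $|y-x|\ge\tau$, normalise $\sum_i\{1-\cos(\cdot_i-y_i)\}$ to equal 1 at $x$. This gives a member of $\mathcal T(1,6d/\tau^2)$ that vanishes at $y$.

Let $h$ be the product of all these $O(\log p)$ functions. Their frequency bounds sum to at most $C\sum_{r\le R}2^r+C\log p\le Cm$. □

LEMMA A2. *Under Assumption* 1, *for $\Omega\ge2$ and every signed measure $\nu$ on $[0,1]^d$, $d\le k$,*

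$$[\nu]_\Omega\le e^{C\rho(\Omega)}\sup_{|\omega|_\infty\le\Omega_0}|\hat\nu(\omega)\hat g(\omega)|+Ce^{-4\Omega}\|\nu\|,$$

*where $\Omega_0=\Omega$ if $\beta=1$, and $\Omega_0=1$ if $\beta>1$.*

*Proof.* For $\beta=1$, use the lower bound on $|\hat g|$. For $\beta>1$, let $r=\lceil10\Omega\rceil$, $|\omega|\le\Omega$ and $x\in[0,1]$. Then $e^{\mathrm i\omega x}=(1+z)^{r\omega}$, where $z=e^{\mathrm ix/r}-1$ satisfies $|z|\le1/r$.

On the disc $|z|\le3/r$, the function $(1+z)^{r\omega}$ is bounded by $e^{6\Omega}$. Its $v$th Taylor coefficient is therefore at most $e^{6\Omega}(r/3)^v$. Truncation at degree $r$ approximates $e^{\mathrm i\omega x}$ to within $e^{6\Omega}3^{-r}\le e^{-4\Omega}$. The approximant is a combination of exponentials with frequencies in $[0,1]$, whose coefficients have absolute sum at most $e^{C\Omega\log\Omega}$.

Multiply these approximations over the $d$ coordinates and integrate against $\nu$. The result follows because $|\hat g|$ is bounded below on $[-1,1]^d$. □

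*Proof of Theorem* 3(b). With probability tending to one, Lemma A1 applies to every nonempty $S$, and any two centres differ by at least $p^{-3}$ in every coordinate. In particular $\delta\ge p^{-3}$.

Fix $S$, and let $m=p^{1/|S|}$. Lemma A1, with $\tau=p^{-3}$, gives

$$h_j\in\mathcal T(Cm,e^{C\log^2p}),\qquad h_j(\mu_{j'S})=I(j'=j). \tag{A·2}$$

By (A·1), $|w|_1\le e^{C\log^2p}[\nu_w]_{Cm}$ for all $w$. Since $\log^2p=o(m)$, Lemma A2 with $\Omega=Cm$ gives, for large $p$,

$$|w|_1\le e^{C\rho(m)}\sup_{|\omega|_\infty\le\Omega_0}|\hat\nu_w(\omega)\hat g(\omega)|. \tag{A·3}$$

The supremum is at most $\|\sum w_jF_{jS}\|$, so $\kappa(S)\le e^{C\rho(m)}$. Each $B_\ell^c$ has at least $k-s$ elements, and Theorem 2 now gives the bound on $V$.

For the rest of the proof, $S$ contains all $k$ coordinates. By (A·3) and the convexity argument used for Theorem 2, some $h\in\mathcal T(\Omega_0,e^{C\rho(m)})$ satisfies $h(\mu_{j'})=I(j'=j)$. The function $3h^2-2h^3$ has the same values at the centres, and zero gradient there. Deconvolving it as before gives an influence function bounded by $e^{C\rho(m)}$. This proves the bound on $V^{\rm loc}$.

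To bound $n_\varepsilon^{\rm loc}$, let $\Omega\ge m$ be twice the frequency bound in Lemma A1. Put $\zeta=e^{-C'\rho(\Omega)}$, with $C'$ large, and $n=\lceil\zeta^{-3}\rceil$. Retain those mixing distributions $\nu'$, with at most $p$ atoms in the cube, for which $\hat\nu'\hat g$ is within $\zeta$ of the empirical characteristic function on a grid of mesh $\zeta$ in $[-\Omega,\Omega]^k$. Their ordered weights form the confidence set. Hoeffding's inequality and a union bound show that the true mixing distribution $\nu$ is retained with probability at least $0{\cdot}9$, throughout the location model.

Suppose that $\nu$ and $\nu'$ are both retained. Since $(\hat\nu-\hat\nu')\hat g$ is Lipschitz, it is at most $C\zeta$ in modulus on $[-\Omega,\Omega]^k$. Lemma A2 then gives $[\nu-\nu']_\Omega\le e^{-m}$.

Let $\tau=\exp(-\log^3p)$ and $N=\tau^{-C\log p}$. Let $U$ be the set of points of the cube at distance at least $\tau$ from every centre. For $x\in U$, the function $h$ from Lemma A1 satisfies

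$$\int h^2\,d\nu'=\int h^2\,d(\nu'-\nu)\le N^2e^{-m}.$$

Also $h\ge\frac12$ within distance $1/(2k\Omega N)$ of $x$. Covering $U$ by $(C\Omega N)^k$ such neighbourhoods gives $\nu'(U)\le\exp(C\log^4p-m)\le\tau$.

Now integrate the function $h_j$ from (A·2) against $\nu'-\nu$. The mass that $\nu'$ places within distance $\tau$ of $\mu_j$ differs from $\pi_j$ by at most $e^{C\log^2p}(\tau+e^{-m})=o(p^{-2})$. These $p$ neighbourhoods are disjoint, so each contains exactly one atom of $\nu'$. Sorting does not increase $\ell_1$ distance, and the confidence set therefore has diameter $o(1)$. □

*Proof of Theorem* 4. Let $g_0$ be the logistic density, for which $\hat g_0(\omega)=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi|\omega|}$. Let $u(x)=\frac32\{\sin(\pi x)/(\pi x)\}^4$. This is a density whose characteristic function is Lipschitz and vanishes outside $[-4\pi,4\pi]$. With sums over $m=2,4,8,\ldots$, put

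$$g(x)=\Big(1-\sum_m\epsilon_m\Big)g_0(x)+\sum_m\epsilon_m\,m\,u\{m(x-L_m)\},\qquad\epsilon_m=e^{-100m},\quad L_m=e^{50m}.$$

Only terms with $4\pi m\ge|\omega|$ contribute to $\hat g(\omega)$ from the second sum. Their total is at most $2e^{-100}e^{-\pi|\omega|}$ in modulus, and that of their derivatives is at most $Ce^{-3|\omega|}$. Hence Assumption 1 holds with $\beta=1$.

Fix a large $m$. For $0\le a<m$, let $I_a$ be the interval with centre $L_m+a/m$ and half-length $m^{-k-1}$. On $[L_m-2,L_m+2]$, the terms of $g$ other than the $m$th bump total $O(L_m^{-4})=O(\epsilon_m^2)$. Also $u$ has fourth-order zeros at the nonzero integers. It follows that $g(\cdot-a/m)$ gives $I_a$ a probability $\alpha\ge e^{-Cm}$ not depending on $a$, and gives each other interval probability at most $\eta\alpha$, where $\eta=Cm^{-4k}$.

Consider the $(m+1)^k$ rectangles each of whose sides is some $I_a$ or the whole line. Let $\Phi'\in\mathcal M$ have proportions $\pi'_j$ and marginals $F'_{ji}$. Suppose it assigns to every such rectangle a probability within $\eta\alpha^k$ of that under $\Phi$. Put

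$$y_{ji}(a)=F'_{ji}(I_a)/\alpha,\qquad T_j(z)=p\pi'_j\prod_{i=1}^ky_{ji}(z_i),$$

and let $T_j^{(i)}(z)$ be the same product with the $i$th factor omitted. Call the vectors $z$ in (4·1) codewords. Any $k-1$ coordinates determine exactly one codeword. Hence, with $\vartheta=2p\eta$,

$$\Big|\sum_jT_j(z)-I(z\text{ is a codeword})\Big|\le\vartheta,\qquad\Big|\sum_jT_j^{(i)}(z)-1\Big|\le\vartheta. \tag{A·4}$$

Note that $p\vartheta\to0$.

Let $z$ and $z'$ be distinct codewords. Exchanging a coordinate in which they differ produces two vectors that are not codewords, and leaves the product $T_j(z)T_j(z')$ unchanged. By (A·4), that product is at most $\vartheta^2$. Thus each $j$ has at most one codeword with $T_j(z)>\vartheta$. Conversely, each codeword has some $j$ with $T_j(z)\ge(1-\vartheta)/p>\vartheta$. There are $p$ of each, so this correspondence is a bijection.

For a matched pair $(j,z)$, (A·4) gives $1-p\vartheta\le T_j(z)\le1+\vartheta$. Consequently

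$$y_{ji}(z_i)=\frac{T_j(z)}{T_j^{(i)}(z)}\ge\frac{1-p\vartheta}{1+\vartheta},\qquad p\pi'_j\le\frac{(1+\vartheta)^{k+1}}{(1-p\vartheta)^k}=1+o(1).$$

Since $\sum\pi_j'=1$, we obtain $|\pi'-\pi|_1=o(1)$, uniformly over such $\Phi'$.

Form the confidence set from all members of $\mathcal M$ whose rectangle probabilities are within $\eta\alpha^k/2$ of the empirical ones. By Hoeffding's inequality, it has coverage at least $0{\cdot}9$ throughout $\mathcal M$ for some $n\le e^{Cm}$. Whenever $\Phi$ itself is retained, the preceding argument shows that the diameter is $o(1)$. □
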